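\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remarks}[theorem]{Remarks}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{\bf\Large Blackwell Prediction for Categorical Data\\ with Almost Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much memory is needed to predict $n$ outcomes from $d$ categories as well as the most frequent category does? Blackwell's algorithm has one counter per category. We show that $O(\log\log n)$ stored categories and counters suffice. For fixed $\delta>0$, large $n$ and any sequence chosen in advance, a randomised procedure with this memory has regret at most $n^{1/2+\delta}$ with high probability, for every $d$. For $d$ experts with gains in $[0,1]$ the bound is $\sqrt d\,n^{1/2+\delta}$. If $d$ is at least a power of $n$, the memory is optimal up to a factor $O(\log\log n)$.
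\end{abstract}

\section{Introduction and Background}\label{sec:1}

Suppose that outcomes $x_1,x_2,\ldots$ in $D=\{0,\dots,d-1\}$ are revealed one at a time, and that each $x_t$ has to be guessed by a randomised prediction $Y_t$. The sequence is arbitrary but fixed in advance. Write $\overline x_n$ for the vector of relative frequencies after $n$ rounds and $\overline\gamma_n$ for the proportion of correct guesses. Let $\mathcal S_d$ consist of the pairs $(q,\gamma)$ in which $q$ is a probability vector and $\max_a q^{(a)}\le\gamma\le1$.

For $d=2$, Blackwell's approachability theorem \cite{Blackwell} yields a procedure under which $(\overline x_n,\overline\gamma_n)$ approaches $\mathcal S_d$ almost surely. Lerche \cite{Lerche} extended it to all $d$, answering a question of Blackwell. Outside $\mathcal S_d$ his geometric rule amounts to predicting $a$ with probability proportional to $(\overline x_n^{(a)}-\overline\gamma_n)_+$, which is the regret matching of Hart and Mas-Colell \cite{HM}. Categories which never occur do not affect the rule. This invites its use when $d$ is huge, as for words or network addresses. But the rule must then keep a count for every category it has seen. We ask how much of this memory is really needed.

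We treat the question for general gains. Let $g_1,\dots,g_n\in[0,1]^D$ be fixed in advance, with $\sum_a g_t^{(a)}\le s$ for a known integer $s\ge1$. The vector $g_t$ is revealed after $Y_t$ is chosen, and the regret is
\[
\Reg=\max_{a\in D}\sum_{t=1}^n g_t^{(a)}-\sum_{t=1}^n g_t^{(Y_t)} .
\]
Categorical data correspond to $g_t^{(a)}=1_{\{x_t=a\}}$ and $s=1$. Prediction with expert advice is the case $s=d$.

A \emph{register} holds an element of $D$ or an integer of absolute value at most $n^2$. The prediction $Y_t$ is drawn from a distribution which depends only on the contents of the registers. The new contents are drawn from a distribution which depends only on the old contents and on $g_t$. In particular, past random choices are available only if they have been stored.

We shall prove that, for fixed $\delta>0$ and large $n$,
\[
O(\log\log n)\ \text{registers suffice for}\quad \Reg\le\sqrt s\;n^{1/2+\delta}
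\]
with probability at least $1-n^{-2}$. With $O((\log\log n)^3)$ registers the exponent becomes $\frac12+o(1)$.

The memory of expert algorithms was first studied by Srinivas, Woodruff, Xu and Zhou \cite{SWXZ}. They showed for $s=d$ that $M$ bits force regret of order $\sqrt{dn/M}$, in the range where this is below $n$. Peng and Zhang \cite{PZ} obtained sublinear regret with sublinear memory for all fixed sequences, and their bounds were improved in \cite{ACNS}. The best result known to us is that of Peng and Rubinstein \cite{PR}: regret $\sqrt{dn}\,\mathrm{polylog}(dn)$ with $\mathrm{polylog}(dn)$ registers. It was extended to sliding windows in \cite{BGWWZ}. These two constructions keep separate pools of experts on logarithmically many time scales. We reduce the number of stored experts exponentially, and we replace $d$ by $s$, so that the bound for categorical data is free of $d$. The price is the factor $n^\delta$ in place of a polylogarithm.

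The idea is the following. A stored category has a counter, which grows with its gains and is charged at the ticks of a clock. If few categories can survive these charges, then the number of ticks bounds the error. A queue of length two slows the clock down, and about $\log n$ such queues would make the error negligible. We do not try to make it negligible. We compare it with the \emph{surplus}, the amount by which the stored categories beat the best category at other times. With a second kind of queue, each step raises the ratio of error to surplus to the power $5/6$. After $O(\log\log n)$ steps the surplus pays for the error.

Section \ref{sec:2} contains the construction. In Section \ref{sec:3} we state the result, recall the one theorem which we quote, and give the proof.

Several ingredients have predecessors. Sampling experts into a pool, asking whether the best expert would have stayed had it been sampled, and improving a procedure repeatedly all come from \cite{PZ,PR}. Charging all counters at once goes back to Misra and Gries \cite{MG}. An incumbent who pays for challenges out of a budget occurs in \cite{AW}, for independent observations. Past advantage serves as a budget in \cite{Asi}, where the number of experts ever followed is limited rather than the memory.

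As in \cite{Lerche}, components of vectors carry superindices. For a sequence $v$ we write $v[I]$ for its sum over an interval $I$, and $v[i,t]=v_i+\dots+v_t$, with $v[t+1,t]=0$. The total sum of a nonnegative sequence is $|v|$. From now on all constants in $O(\cdot)$ are absolute.

\section{The Construction of the Prediction Procedure}\label{sec:2}

Fix $n$, $s\le n$ and $\delta$ with
\begin{equation}\label{eq:range}
n\ge C,\qquad C\,\frac{(\ln\ln n)^2}{\ln n}\le\delta\le\frac12 ,
\end{equation}
where $C$ is a large absolute constant. Put
\[
\lambda=n^{\delta/13},\qquad \ell=14\ln n,\qquad r_*=\sqrt{sn}.
\]
By \eqref{eq:range}, each quantity of size $(\ln n)^{O(\ln\ln n)}$ which occurs below is at most $\lambda^{1/6}$.

\subsection{Particles and Clocks}

We shall use the following setting twice: for single rounds, and for blocks of rounds.

\begin{definition}
A \emph{scheme} has rounds $t=1,\dots,T$ with $T\le n$, integer gains $y_t^{(a)}\ge-1$, and measures $\mu_t$ on $D\times\{1,\dots,4n\}$. Each $\mu_t$ has total mass at most a given number $K_0\ge1$, and
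\begin{equation}\tag{A}
\mu_t\{(a,h): h\ge y_t^{(a)}\}\ge y_t^{(a)}\qquad\text{for each }a\in D.
\end{equation}
A triple $(t,a,h)$ is a \emph{particle}, with birth round $t$, category $a$, \emph{head start} $h$ and mass $\mu_t(a,h)$. The mass of a set of particles is denoted by $\mu(\cdot)$. A \emph{source} of rate $\rho\le1/K_0$ offers at most one particle in each round, independently for different rounds. It offers $(t,a,h)$ with probability $\rho\mu_t(a,h)$.
\end{definition}

A \emph{clock} is a sequence $\pi$ of nonnegative integers. We divide round $t$ into a gain step, a birth step and $\pi_t$ \emph{ticks}, in this order. The \emph{height} of $(t,a,h)$ is $h$ at its birth. It changes by $y_u^{(a)}$ at the gain step of each later round $u$, and by $-1$ at each tick. The particle is \emph{$\pi$-alive} from its birth until its height first reaches $0$.

The clock has \emph{capacity} $K$ if $K\ge K_0$ and the $\pi$-alive particles have mass at most $K$ at every moment. This refers to all particles, whether offered or not. The property is preserved if $K$ is increased or the gains are decreased.

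\subsection{Two Queues}

Both queues use a clock $\pi$, a source of their own, and an integer $b\ge2$. Every $b$-th tick, counted over all rounds, is \emph{marked}. An offered particle takes the first free position and receives a counter equal to its head start. If no position is free, it is rejected. After each step or tick the particles with counter $\le0$ leave, and those behind move up with their counters. Let $a_j$ be the category in position $j$.

\begin{definition}
A \emph{thinning} with parameters $b$ and $K$ has a source of rate $1/(2K)$ and two positions.
\begin{center}
\begin{tabular}{c|c|l}
position & added at the gain step & paid\\\hline
1 & $y_t^{(a_1)}$ & $1$ at each marked tick\\
2 & $y_t^{(a_2)}$ & $1$ at each tick
\end{tabular}
\end{center}
It produces a new clock $\pi'$. This consists of the marked ticks together with the ticks just before which the queue is not empty.
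\end{definition}

\begin{definition}
A \emph{contest} with parameter $b$ is used only for nonnegative gains and has three positions. A tick is \emph{busy} if position 2 is occupied just before it.
\begin{center}
\begin{tabular}{c|c|l}
position & added at the gain step & paid\\\hline
1 & $y_t^{(a_1)}$ & $b$ at each busy tick\\
2 & $(y_t^{(a_2)}-y_t^{(a_1)})_+$ & $1$ at each marked tick\\
3 & $y_t^{(a_3)}$ & $1$ at each tick
\end{tabular}
\end{center}
It passes on its clock unchanged.
\end{definition}

Queues can be chained. They then run simultaneously with independent sources, each on the clock delivered by its predecessor. The parameter $K$ is multiplied by $\ell$ from one thinning to the next.

A \emph{descent} is the chain of thinnings with $b=\lceil\sqrt{\Lambda_j}\rceil$, where $\Lambda_0=4n^2$ and $\Lambda_{j+1}=9\sqrt{\Lambda_j}$. It ends as soon as $\Lambda_j\le100$. Since $\ln(\Lambda_j/81)$ is halved each time, its length is $O(\ln\ln n)$.

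\subsection{The List}

Consider a scheme with nonnegative gains. The \emph{list} is a chain in which every queue works with the \emph{reduced gains} $(y_t^{(a)}-m_t)_+$. Here $m_t$ is the largest $y_t^{(a)}$ among the categories held by earlier queues at the gain step of round $t$, and $m_t=0$ if there are none. The reduced gains again satisfy (A).

The chain starts with the clock $\pi_t=4n$ and with $K=\lambda^2K_0$. Contests have sources of rate $1/(\lambda^8K_0)$. Put $C_1=2\cdot500^6$. There are three phases.
\begin{enumerate}
\item[1)] A descent.
\item[2)] Start with $\Lambda=101\lambda$. As long as $\Lambda>C_1$, put $b=\lceil\Lambda^{1/6}\rceil$, append a contest with parameter $b^2$ and then a thinning with parameter $b$, and replace $\Lambda$ by $500\Lambda^{5/6}$.
\item[3)] $J=24(C_1+1)$ thinnings with $b=2$.
\end{enumerate}
In phase 2, $\ln(\Lambda/500^6)$ is multiplied by $5/6$ each time, and $b^2\le\lambda$. So the list has $O(\ln\ln n)$ queues, and all values of $\ell K$ are at most
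\[
\overline K=\lambda^3K_0 .
\]

\subsection{The Randomisation Rule}\label{subsec:rule}

Assume first that all $g_t^{(a)}$ are $0$ or $1$. Let $L$ be a prediction procedure and let $l_t\in\{0,1\}$ be its realised gain. We run $L$ in the background and build the \emph{improved procedure} in five steps.

\medskip\noindent\textbf{Step 1: The clock.}
The \emph{round scheme} has gains $g_t^{(a)}-l_t$ and $K_0=s$. Its measure $\mu_t$ puts mass $1$ on each $(a,1)$ with $g_t^{(a)}-l_t=1$. Run a descent on this scheme, with these gains, starting from one tick per round and $K=\lambda r_*$. Let $\pi$ be the resulting clock. In the remaining steps $K=\lambda^2r_*$.

\medskip\noindent\textbf{Step 2: The blocks.}
For an interval $I$ of rounds put
\[
\xi=1+\pi[I],\qquad V=\xi+l[I],\qquad B=s\cdot\#I .
\]
We cut time into blocks, closing the current block as soon as $\xi B\ge KV$. After one round $\xi B/V\le s<K$. In each further round $\xi$ and $B$ at most double and $V$ does not decrease. Hence every complete block satisfies
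\begin{equation}\label{eq:block}
KV\le\xi B\le4KV .
\end{equation}
For a block $I$ define
\[
q^{(a)}=\max_{I'}\,(g^{(a)}-l-\pi)[I'],\qquad
y^{(a)}=\max\big\{q^{(a)},\,(g^{(a)}-l)[I]\big\},
\]
where $I'$ runs through the final segments of $I$, including the empty one. Then $0\le q^{(a)}\le y^{(a)}\le q^{(a)}+\xi$.

\medskip\noindent\textbf{Step 3: The offers.}
During a block we can draw a pair $(a,h)$ in two ways. Either may return nothing.
\begin{enumerate}
\item[(i)] Choose $(t,j)$ uniformly in $I\times\{1,\dots,s\}$. If $g_t$ has at least $j$ ones, and the $j$-th of them is at $a$, return $(a,2\xi)$.
\item[(ii)] Start the block with an empty cell, fed by a source of rate $1/(2K)$ for the round scheme. The cell accepts an offer whenever it is empty, and keeps the particle while it is $\pi$-alive. If at the end of the block it holds a particle of category $a$ and height $z$, return $(a,4z)$.
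\end{enumerate}
Choose between (i) and (ii) by a fair coin. The \emph{block scheme} has the complete blocks as its rounds, the gains $y^{(a)}$, and $K_0=32K$. Its measure is $32K$ times the law of the returned pair. Keeping that pair with probability $32K\rho$ gives a source of rate $\rho$. We run the list on the block scheme, with an independent copy of this mechanism for each queue. Condition (A) will be checked in the proof; the list can be run in any case.

\medskip\noindent\textbf{Step 4: The block rule.}
In each block the \emph{options} are $L$ and the categories held by the list when the block begins. Option $j$ has a counter $c^{(j)}$, which is $0$ at the beginning of the block. Follow option $j$ with probability proportional to $c^{(j)}$, and follow $L$ if all counters vanish. If option $j$ gains $\gamma^{(j)}$ and the chosen option gains $\gamma$, replace $c^{(j)}$ by $(c^{(j)}+\gamma^{(j)}-\gamma)_+$. This is Blackwell's rule with the truncation of Tammelin \cite{Tam}.

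\medskip\noindent\textbf{Step 5: The combination.}
Each thinning of Step 1 has two storage cells, and a particle keeps its cell when it moves up. We also run one extra independent copy of the cell in (ii). The \emph{follower} of one of these cells predicts the category in the cell, and follows $L$ when the cell is empty. The improved procedure combines the block rule and all followers by exponential weights (Theorem \ref{theo:ew} below).

\medskip
Now start with the procedure which always predicts $0$, and with $r=n$. As long as $r\ge\lambda^{12}r_*$, improve the procedure and divide $r$ by $\sqrt\lambda$. This takes at most $26/\delta$ improvements. The \emph{final procedure} combines $\lceil117/\delta\rceil$ independent copies of the result by exponential weights.

\begin{Remarks}\label{rem:constr}
\leavevmode
\begin{enumerate}
\item[1)] General gains are first rounded to
\[
\tilde g_t^{(a)}=\Big\lfloor U_t+\sum_{a'\le a}g_t^{(a')}\Big\rfloor-\Big\lfloor U_t+\sum_{a'<a}g_t^{(a')}\Big\rfloor ,
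\]
with independent $U_t$ uniform on $[0,1)$. The vector $\tilde g_t$ has entries $0$ and $1$, at most $s$ ones, and mean $g_t$.
\item[2)] Each queue needs $O(1)$ registers. For a stored category, $q^{(a)}$ is updated by $q\mapsto(q+g_t^{(a)}-l_t-\pi_t)_+$. The choice in (i) is redrawn from the current round with probability $1/u$ in the $u$-th round of the block. So an improvement adds $O(\ln\ln n)$ registers, and the final procedure has $O(\delta^{-2}\ln\ln n)$.
\item[3)] For categorical data the procedure only stores categories and tests them for equality. It does not need to know $d$.
\end{enumerate}
\end{Remarks}

\section{The Convergence Result}\label{sec:3}
\subsection{Main Result}

\begin{theorem}\label{theo:main}
There is an absolute constant $C$ with the following property. Let $n$ and $\delta$ satisfy \eqref{eq:range}, and let $d\ge2$ and $1\le s\le n$. The final procedure uses at most $C\delta^{-2}\ln\ln n$ registers. For every fixed sequence $g_1,\dots,g_n\in[0,1]^D$ with $\sum_ag_t^{(a)}\le s$ it satisfies
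\[
P\big(\Reg\le\sqrt s\;n^{1/2+\delta}\big)\ge1-n^{-2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\delta\le\frac12$. There is a procedure for categorical data which uses $O(\delta^{-2}\ln\ln n)$ registers at all large times $n$ and for which, on every fixed infinite sequence, with probability one,
\[
\dist\big((\overline x_n,\overline\gamma_n),\mathcal S_d\big)=O(n^{-1/2+\delta})\qquad\text{as }n\to\infty .
\]
With $O((\ln\ln n)^3)$ registers the bound $n^{-1/2+o(1)}$ can be attained.
\end{corollary}

\begin{Remarks}
\leavevmode
\begin{enumerate}
\item[1)] The exponent $\frac12$ cannot be lowered with any memory, since fair coin tosses cause expected regret of order $\sqrt n$. For $s=d$ the factor $\sqrt d$ is necessary up to logarithms, by \cite{SWXZ}.
\item[2)] If a procedure has $M$ memory states and $P_a$ refers to the sequence $a,a,\ldots$, then $\sum_aP_a(Y_t=a)\le M$. So expected regret at most $n/2$ requires $\log_2(d/2)$ bits. For fixed $\delta$ and $d$ at least a fixed power of $n$, our procedure exceeds this by a factor of order $\ln\ln n$. We do not know whether a bounded number of registers suffices.
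\item[3)] The sequence must not react to the predictions. Against an opponent who does react, general gains require about $\sqrt d$ memory for sublinear regret \cite{PR}.
\item[4)] The constants are very large, and we have not tried to reduce them.
\end{enumerate}
\end{Remarks}

\subsection{The Exponential Weights Theorem}

Given $N\le n$ procedures with gains in $\{0,1\}$, the exponential weights rule follows each of them with probability proportional to $\exp(G\sqrt{8\ln N/n})$, where $G$ is its total gain so far. This needs $O(N)$ further registers. We use the following form of Corollary 4.2 in \cite{CBL}.

\begin{theorem}\label{theo:ew}
Given the gains of the $N$ procedures, with probability at least $1-n^{-3}$ the rule gains at least as much as the best of them, minus $2\sqrt{n\ln n}$.
\end{theorem}

\subsection{Proof of the Main Result}

The proof rests on two facts. The first says that the list competes with any category, if in each round we may count its best entry. The second turns this into a statement on predictions.

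\medskip\noindent\textbf{Fact 1.} \emph{Consider a scheme with nonnegative gains such that, for some numbers $\xi_t\ge0$,
\begin{equation}\tag{B}
\sum_h\mu_t(a,h)\le24\,(y_t^{(a)}+\xi_t)\qquad\text{for all }t,a .
\end{equation}
Fix $a^*\in D$, write $y^*=y^{(a^*)}$, and put
\[
W=\frac1{K_0}\sum_{t,a,h}h\,\mu_t(a,h),\qquad
\Delta=\frac{|y^*|+|\xi|+W}{\lambda}+\lambda^9K_0 .
\]
Let $\widehat m_t$ be the largest gain in round $t$ among the categories held by the whole list, or $0$ if it is empty. Then $|\widehat m|\ge|y^*|-14\Delta$ with probability at least $1-O(\ln\ln n)/\lambda$.}

\medskip\noindent\textbf{Fact 2.} \emph{Let all $g_t^{(a)}$ be $0$ or $1$, and let $r\ge\lambda^{12}r_*$. Given any run of $L$ with regret at most $r$, the improved procedure has regret at most $r/\sqrt\lambda$ with probability at least $1-\lambda^{-1/2}$.}

\begin{proof}[Proof of Theorem \ref{theo:main} and Corollary \ref{cor} from Fact 2]
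The registers were counted in Remarks \ref{rem:constr}. Condition on the rounded gains. By Fact 2, a single copy has regret above $\lambda^{12}r_*$ with probability at most $26\delta^{-1}\lambda^{-1/2}\le\lambda^{-1/3}$. This happens to all copies with probability at most $\lambda^{-39/\delta}=n^{-3}$. Combining them costs $2\sqrt{n\ln n}$.

Let $a^*$ be a best category for the original gains. Rounding changes $g_t^{(a^*)}-g_t^{(Y_t)}$ by a martingale difference whose conditional range has length $2$. By the Hoeffding--Azuma inequality it costs at most $3\sqrt{n\ln n}$, except with probability $n^{-3}$. So with probability at least $1-3n^{-3}$,
\[
\Reg\le\lambda^{12}r_*+5\sqrt{n\ln n}\le\lambda^{13}r_*=\sqrt s\;n^{1/2+\delta}.
\]

For the corollary, restart the procedure on epochs of length $2^j$, predicting $0$ until \eqref{eq:range} holds. Apply the theorem to each initial part of an epoch, filled up with zero gains. With probability at least $1-2^{-j}$ all these parts have regret at most $2^{j(1/2+\delta)}$. Now use the Borel--Cantelli lemma, sum over the epochs, and note that the distance to $\mathcal S_d$ is at most $\Reg_+/n$. For the last assertion take $\delta=1/\ln\ln2^j$ in epoch $j$.
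\end{proof}

We prepare the proof of Fact 1 by three lemmas. For real numbers $v_1,\dots,v_t$, call $i$ a \emph{ladder index} if $v[i,u]>0$ for all $u=i,\dots,t$.

\begin{lemma}\label{lem:ladder}
\leavevmode
\begin{enumerate}
\item[1)] Every sum $v[j,t]$ is at most the sum of the $v_i$ over all ladder indices.
\item[2)] If $\pi$ has capacity $K$, then $\sum_a\max_{j\le t+1}(y^{(a)}-\pi)[j,t]\le K$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Go from $j$ to $t$. At a ladder index move one step. At any other index jump over a stretch with sum $\le0$. Since $v_i>0$ at ladder indices, 1) follows.

For 2) take $v=y^{(a)}-\pi$. If $i$ is a ladder index, then all particles $(i,a,h)$ with $h\ge y_i^{(a)}$ are $\pi$-alive at the end of round $t$. By (A) their mass is at least $v_i$. Sum over $i$ and $a$.
\end{proof}

For a queue, let $G$ be the total amount added to its counters at gain steps, and let $\eta$ be the sum of the head starts of all its offers. There are at most $\eta$ offers.

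\begin{lemma}\label{lem:thin}
Let $\pi$ have capacity $K$, and let $\pi'$ come from a thinning with parameters $b$ and $K$. Then
\begin{enumerate}
\item[1)] $|\pi'|\le|\pi|/b+b\,(G+2\eta)$;
\item[2)] $\pi'$ has capacity $\ell K$ with probability at least $1-n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A particle in the queue pays at every marked tick, and its counter never becomes negative. So the number $j$ of marked ticks during its stay is at most its head start plus its gains. The stay contains at most $b(j+1)$ ticks. Summing over the admitted particles gives 1).

For 2) fix the moment $\tau$ just after one birth step, and consider only birth steps up to $\tau$. Divide them into \emph{stages}. A birth step which finds the queue empty is a stage by itself. The birth steps which find the same particle in position 1 form one stage. At the start of a stage position 2 is free. The departure time of the particle in position 1 is then already determined, because it does not depend on later offers.

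Call a particle born in a stage \emph{good} if it would survive until $\tau$ when paying all ticks up to that departure and only marked ticks afterwards. (For an empty queue it pays only marked ticks.) All these ticks belong to $\pi'$. So every particle which is $\pi'$-alive at $\tau$ is good. The good particles of a stage are $\pi$-alive at its last birth step. Their mass $\Gamma$ is therefore at most $K$, and it is determined at the start of the stage.

Call a stage \emph{successful} if a good particle is admitted in it. For a birth step $i$ of the stage, with good mass $\Gamma_i$, consider the event that a good particle is offered at $i$ and no earlier offer of the stage is then $\pi$-alive. On this event position 2 is free, so the stage is successful. These events are disjoint. Given the past at the start of the stage, they have probability at least
\[
\frac{\Gamma_i}{2K}\Big(1-\frac K{2K}\Big)=\frac{\Gamma_i}{4K}.
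\]
So the stage succeeds with conditional probability at least $\Gamma/(4K)$.

Since $(1-x)e^x\le1$, the product of the factors $e^{\Gamma/(4K)}$ over the stages, set to $0$ at the first success, is a nonnegative supermartingale. It reaches $n^3$ with probability at most $n^{-3}$. Otherwise the stages before the first success (all stages, if there is none) have good mass at most $12K\ln n$. The first successful stage adds at most $K$. After the success the queue is not empty until $\tau$, so $\pi'$ keeps every tick. The later stages therefore add $\pi'$-alive mass at most $K$. The total is at most $\ell K$. The alive mass increases only at birth steps, and a union bound over $\tau$ finishes the proof.
\end{proof}

For $\Lambda\ge1$ and $b=\lceil\sqrt\Lambda\rceil$ we have $\Lambda/b+4b\le9\sqrt\Lambda$. This gives the following property of a descent which starts with at most $4n^2$ ticks, for any $r\ge1$:
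\begin{equation}\label{eq:descent}
\text{if }|\pi'|\le\frac{|\pi|}b+4br\text{ at each step, the last clock has at most }100r\text{ ticks.}
\end{equation}

We turn to the situation of Fact 1. Every source in the list has rate at most $1/(\lambda^2K_0)$, so that
\begin{equation}\label{eq:eta}
E\eta\le W/\lambda^2\le\Delta/\lambda .
\end{equation}
Let $R(m)=\sum_t(y_t^*-m_t)_+$, and let $e_t^{(a)}=(y_t^{(a)}-y_t^*)_+$. Call a nonnegative real sequence $\nu$ a \emph{cover} if
\[
\sum_aQ_t^{(a)}\le\overline K\quad\text{for all }t,\qquad\text{where }Q_t^{(a)}=\max_{j\le t+1}(e^{(a)}-\nu)[j,t].
\]
The covers form a nonempty closed set. Let $\sigma$ be the least value of $|\nu|$ among them. This number measures how far $a^*$ can be beaten. It depends only on the scheme and on $a^*$, and not on the sources.

\begin{lemma}\label{lem:contest}
Consider a contest in the list, with parameter $b\le\lambda$, and condition on the earlier queues. Suppose that its clock $\pi$ has capacity $\overline K$ for the reduced gains. Let $m$ be the sequence of maxima over the earlier queues, and $m'$ the sequence with the contest included. Then with probability at least $1-5/\lambda$,
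\[
R(m')\le\frac3b\big(|\pi|+|m'|-|m|\big)+4b^2(\sigma+\Delta).
\]
\end{lemma}

\begin{proof}
The rate $\rho$ of the source satisfies $\rho\overline K=\lambda^{-5}$. Let $\omega=(\omega_t)$ be the sequence of offers. Heights refer to the reduced gains. Let $\alpha_t$ and $\beta_t$ be the numbers of marked and of busy ticks in round $t$.

\emph{Busy ticks.} A particle pays at most its head start plus its gains plus $b$. So $b|\beta|\le G+(b+1)\eta$. As $G\le3(|m'|-|m|)$, we get
\begin{equation}\label{eq:busy}
|\beta|\le\frac3b\big(|m'|-|m|\big)+2\eta .
\end{equation}

\emph{Threatened ticks.} Let $\zeta_i$ be the number of ticks just before which the offer $\omega_i$ is $\pi$-alive, with $\zeta_i=0$ if there is no offer. Then $E|\zeta|\le\lambda^{-5}|\pi|$. For a tick $\tau$ in round $t\ge i$, let $w(i,\tau)$ be the number of ticks from the beginning of round $i$ up to and including $\tau$. Call $\tau$ \emph{threatened} if some offer $\omega_i=(i,a,h)$ with $i\le t$ satisfies
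\begin{equation}\label{eq:threat}
w(i,\tau)\le b\,\big(\zeta_i+e^{(a)}[i,t]\big).
\end{equation}
Let $\theta_t$ be the number of threatened ticks in round $t$. To bound $|\theta|$, take a cover $\nu$ with $|\nu|=\sigma$ and put
\[
\kappa=\nu+(\xi+y^*)/\lambda+\zeta .
\]
At most $2b|\kappa|$ ticks satisfy $w(i,\tau)\le2b\,\kappa[i,t]$ for some $i\le t$. Indeed, take the last such tick and charge the $w(i,\tau)$ ticks to the rounds $i,\dots,t$. Then continue with the last such tick before round $i$. The charged intervals are disjoint.

Let $N$ be the number of the other threatened ticks. For such a tick and an offer as in \eqref{eq:threat},
\[
2b\,\kappa[i,t]<w(i,\tau)\le b\,\big(\kappa[i,t]+Q_t^{(a)}\big),
\]
and therefore
\begin{equation}\label{eq:rare}
\big(\nu+(\xi+y^*)/\lambda\big)[i,t]<Q_t^{(a)} .
\end{equation}
This condition on $(i,a,t)$ is not random. For given $a$ and $t$, let $i$ be the least index which satisfies it, if there is one. By (B), the particles of category $a$ born in the rounds $i,\dots,t$ have mass at most
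\[
24\,(y^{(a)}+\xi)[i,t]\le24\big((y^*+\xi+\nu)[i,t]+Q_t^{(a)}\big)\le48\lambda\,Q_t^{(a)} .
\]
So for given $t$, some offer satisfies \eqref{eq:rare} with probability at most $48\lambda\rho\overline K$. We conclude that
\begin{equation}\label{eq:theta}
|\theta|\le2b\,(\sigma+\Delta+|\zeta|)+N,\qquad EN\le48\lambda^{-4}|\pi| .
\end{equation}

\emph{Survival of $a^*$.} For a particle $p$ born in round $i$, let $\omega^p$ be $\omega$ with $\omega_i$ replaced by $p$. Let $\mathcal I$ be the set of those $p$ which are in the queue at the end of the run with offers $\omega^p$. The event $\{p\in\mathcal I\}$ is independent of $\omega_i$. Hence $\rho\,E\mu(\mathcal I)$ is the expected final length of the actual queue, and
\begin{equation}\label{eq:mecke}
E\mu(\mathcal I)\le3/\rho\le3\Delta/\lambda .
\end{equation}
Let $f_t=1$ if position 3 is free just before the birth step of round $t$, and $f_t=0$ otherwise. Put
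\[
v_t=f_t\,(y_t^*-m_t')_+-\alpha_t-\beta_t-b\,\theta_t .
\]
All these quantities refer to the actual run. Let $i$ be a ladder index of $v_1,\dots,v_T$, and let $p=(i,a^*,h)$ with $h\ge y_i^*$. We claim that $p\in\mathcal I$.

Since $v_i>0$, we have $f_i=1$, and $p$ is admitted in the run $\omega^p$. We show that, while it is present, it receives at least $(y_t^*-m'_t)_+$ at each gain step and pays at most $\alpha_t+\beta_t+b\theta_t$ in round $t$. Its counter at the end of round $u$ is then at least $v[i,u]>0$, which proves the claim. In positions 1 and 3 it receives $(y_t^*-m_t)_+$, which is enough. It remains to check the payments, and the gains in position 2.
\begin{itemize}
\item While $p$ is in position 3, the two older particles behave as in the actual run. So every tick paid by $p$ is busy in the actual run.
\item While $p$ is in position 2, it pays only marked ticks. The older particle in position 1 pays $b$ at every tick, which is at least what it pays in the actual run. So it is also present in the actual run, and $p$ receives at least $(y_t^*-m_t')_+$.
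\item Let $p$ be in position 1 and pay at a tick $\tau$ of round $t$. Then position 2 holds an offer $\omega_j=(j,a,h')$ with $j>i$. We show that $\tau$ is threatened. Put $w=w(j,\tau)$. If $\omega_j$ is $\pi$-alive just before $\tau$, then $w\le\zeta_j$ and we are done. Otherwise let $w'\ge0$ be the number of ticks which it spent in position 3. On entering position 2 its counter was equal to its height. This height was at most $\zeta_j-w'$, because it has since been used up by ticks. In position 2 the particle has received at most $e^{(a)}[j,t]$, and its counter is still positive. So fewer than $\zeta_j+e^{(a)}[j,t]$ of its first $w-1$ ticks were marked. These numbers are integers, hence
\[
\zeta_j+e^{(a)}[j,t]\ge\lfloor(w-1)/b\rfloor+1\ge w/b ,
\]
which is \eqref{eq:threat}.
\end{itemize}

\emph{Conclusion.} The claim, (A) and Lemma \ref{lem:ladder} give $v[1,T]\le\mu(\mathcal I)$. With $X=\sum_t(1-f_t)y_t^*$ this yields
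\[
R(m')\le\mu(\mathcal I)+X+|\pi|/b+|\beta|+b|\theta| .
\]
A particle in position 3 is a $\pi$-alive offer, so $EX\le\lambda^{-5}|y^*|\le\Delta/\lambda$. By Markov's inequality, with probability at least $1-5/\lambda$ each of $\eta$, $|\zeta|$, $N$, $\mu(\mathcal I)$ and $X$ is at most $\lambda$ times its mean. Then \eqref{eq:eta}, \eqref{eq:busy}, \eqref{eq:theta} and \eqref{eq:mecke} give
\[
R(m')\le\frac{|\pi|+3(|m'|-|m|)}b+6\Delta+2b^2(\sigma+\Delta)+\Big(\frac{2b^2}{\lambda^4}+\frac{48b}{\lambda^3}\Big)|\pi| .
\]
The last bracket is at most $50/\lambda^2\le1/b$, and $6\le2b^2$.
\end{proof}

\begin{proof}[Proof of Fact 1]
The initial clock removes every particle in its birth round, so it has capacity $\lambda^2K_0$. Apply Lemmas \ref{lem:thin} and \ref{lem:contest} and \eqref{eq:eta} to the queues in turn. Outside an event of probability $O(\ln\ln n)/\lambda$ all their conclusions hold, and $\eta\le\Delta$ for every queue. In particular every clock has capacity $\overline K$ for the gains $(y-\widehat m)_+$. The rest of the argument is deterministic.

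Define the surplus $S=\sum_t(\widehat m_t-y_t^*)_+$, and put $Z=\sigma+S+\Delta$. If $m$ and $m'$ are the maxima at two places of the chain, $m$ at the earlier one, then $|m'|-|m|\le R(m)+S$. For a thinning we have $G\le2(|m'|-|m|)$, so that
\begin{equation}\label{eq:T}
|\pi'|\le\frac{|\pi|}b+2b\big(|m'|-|m|+\Delta\big)\le\frac{|\pi|}b+2b\,\big(R(m)+Z\big).
\end{equation}
For a contest,
\begin{equation}\label{eq:C}
R(m')\le\frac3b\big(|\pi|+R(m)\big)+4b^2Z .
\end{equation}

\emph{Phase 1.} We always have $R(m)\le|y^*|\le\lambda Z$. So \eqref{eq:descent} applies with $r=\lambda Z$. After the descent, $|\pi|+R(m)\le101\lambda Z$.

\emph{Phase 2.} Suppose that $|\pi|+R(m)\le\Lambda Z$. Apply \eqref{eq:C} with $b^2$ in place of $b$, and then \eqref{eq:T}. After the two queues the new value of $|\pi|+R(m)$ is at most
\[
\Big(\frac\Lambda b+2b+(2b+1)\Big(\frac{3\Lambda}{b^2}+4b^4\Big)\Big)Z\le\Big(\frac{10\Lambda}b+14b^5\Big)Z\le500\Lambda^{5/6}Z .
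\]
So the phase ends with a clock $\pi^0$ and maxima $m^0$ for which $|\pi^0|+R(m^0)\le C_1Z$.

\emph{Phase 3.} Let $\pi^1,\dots,\pi^J$ be the clocks of this phase. Summing the first inequality of \eqref{eq:T} with $b=2$ gives
\[
\sum_{j=1}^J|\pi^j|\le|\pi^0|+8\big(R(m^0)+S\big)+8J\Delta\le8(C_1+1)Z+8J\Delta .
\]
Hence one of these clocks, say $\pi$, satisfies $|\pi|\le Z/3+8\Delta$.

Now $e_t^{(a)}\le(y_t^{(a)}-\widehat m_t)_++(\widehat m_t-y_t^*)_+$. By part 2) of Lemma \ref{lem:ladder}, the sequence $\pi+(\widehat m-y^*)_+$ is therefore a cover. So $\sigma\le|\pi|+S$, and
\[
3|\pi|\le Z+24\Delta\le|\pi|+2S+25\Delta .
\]
Thus $|\pi|\le S+13\Delta$. The same lemma, applied to $a^*$, gives $R(\widehat m)\le|\pi|+\overline K\le S+14\Delta$. Since $|y^*|-|\widehat m|=R(\widehat m)-S$, Fact 1 follows.
\end{proof}

The next lemma makes Fact 1 applicable to the blocks. We use the notation of Section \ref{subsec:rule}.

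\begin{lemma}\label{lem:blocks}
If the clock of Step 1 has capacity $K=\lambda^2r_*$, then the block scheme satisfies {\rm(A)} and {\rm(B)}, with the numbers $\xi$ of Step 2.
\end{lemma}

\begin{proof}
Fix a complete block $I$ and a category $a$, and drop the superindex from $q$ and $y$. Let $P_0=0,P_1,\dots,P_{\#I}$ be the partial sums of $g^{(a)}-l-\pi$ in the block. They are integers and increase by at most $1$ per round. A particle of category $a$ is born in the $u$-th round and survives the block if and only if $P_{u'}>P_{u-1}$ for all $u'\ge u$. For each integer $j$ with $\min P\le j<P_{\#I}$ there is exactly one such $u$ with $P_{u-1}=j$. So there are $q$ survivors, with final heights $1,\dots,q$.

The cell in (ii) is occupied at a given birth step with probability at most $K/(2K)$. Each survivor is therefore returned by (ii) with probability between $1/(4K)$ and $1/(2K)$. It contributes a mass between $4$ and $8$ to the block scheme. Method (i) contributes the mass $16K\,g^{(a)}[I]/B$.

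If $y\le2q$, then at least $q/2$ survivors have $4z\ge2q\ge y$. Their mass is at least $2q\ge y$. If $y>2q$, then $y=(g^{(a)}-l)[I]$, and $y\le q+\xi$ gives $y<2\xi$. In this case $g^{(a)}[I]=l[I]+y\ge yV/(2\xi)$. By \eqref{eq:block} the pair $(a,2\xi)$ has mass at least $2y$. This proves (A).

By \eqref{eq:block} we also have $Kl[I]/B\le\xi$ and $K/B\le\xi/V\le1$. Since $g^{(a)}[I]\le l[I]+y$, the total mass of $a$ is at most $16(\xi+y)+8q$. This proves (B).
\end{proof}

\begin{proof}[Proof of Fact 2]
Let $a^*$ be a best category and let $r_L=|g^{(a^*)}|-|l|\le r$. We show that, outside an event of probability $O(\ln\ln n)/\lambda$, a follower or the block rule has regret $O(r/\lambda)$. Since $2\sqrt{n\ln n}\le r/\lambda$, Theorem \ref{theo:ew} then gives the assertion.

\emph{The clock.} Every source for the round scheme has rate at most $1/(\lambda r_*)$. So $E\eta\le r_*/\lambda$, and we may assume that $\eta\le r$ for each of them. The two followers of a thinning together gain $2|l|+G$. If one of them gains at least $|l|+r$, its regret is at most $0$ and we are done. Otherwise $G\le2r$ for every thinning. By Lemma \ref{lem:thin} and \eqref{eq:descent} we may thus assume that $\pi$ has capacity $K$ and that $|\pi|\le100r$. We condition on the descent, so that the blocks are fixed.

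By Lemma \ref{lem:ladder}, $q^{(a)}\le K$ in every block. Complete blocks have $B\ge K$. Their number $T$ and the sum of their values $\xi$ therefore satisfy
\[
T\le sn/K\le r/\lambda^{14},\qquad|\xi|\le T+|\pi|\le101r .
\]
An incomplete last block has $\xi B<KV\le3KB$. On this block $a^*$ gains at most $q^{(a^*)}+\xi\le4K$ more than $L$. Hence $|y^*|\ge r_L-4K$ in the block scheme.

\emph{The head starts.} Let $z_t$ be the height in the extra cell at the end of the $t$-th complete block, or $0$ if the cell is empty. The follower of this cell gains at least $|l|+|z|-\eta$. The $z_t$ are independent and lie in $[0,K]$, so the variance of $|z|$ is at most $K\,E|z|$. If $E|z|\ge4r$, then Chebyshev's inequality gives $|z|\ge2r$ except with probability $K/r\le1/\lambda$, and we are done. Otherwise $W\le|\xi|+2E|z|=O(r)$.

By Lemma \ref{lem:blocks} we can apply Fact 1. As $\lambda^9K_0=32\lambda^{11}r_*\le32r/\lambda$, it gives
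\begin{equation}\label{eq:list}
|\widehat m|\ge(1-14/\lambda)\,|y^*|-O(r/\lambda)\ge r_L-O(r/\lambda).
\end{equation}

\emph{The block rule.} Condition also on the list. There are at most $k=O(\ln\ln n)$ options. The probabilities in Step 4 make $\sum_jc^{(j)}(\gamma^{(j)}-\gamma)$ vanish in conditional mean; this is Blackwell's orthogonality condition. So $E\|c\|_2^2$ grows by at most $k$ in a round in which some option gains, and does not grow in other rounds. A complete block has at most $k(V+\widehat m)$ rounds of the first kind. Hence $E\|c\|_2\le k\sqrt{V+\widehat m}$ at each fixed time in the block.

By the definition of $y$, some option gains at least $\widehat m$ more than $L$ on some final segment $I'$ of the block. Before $I'$, the rule falls behind $L$ by at most the counter of $L$ at the start of $I'$. On $I'$ it falls behind that option by at most the final counter of the option. In an incomplete last block we compare with $L$ only. Thus the block rule gains at least $|l|+|\widehat m|-F$, where $F\ge0$ and
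\begin{align*}
EF&\le2k\sum_{t=1}^T\big(\sqrt{V_t}+\sqrt{\widehat m_t}\big)+\sqrt{kn}\\
&\le2k\sqrt{sn/K}\,\big(\sqrt{|\xi|}+\sqrt{|\widehat m|}\big)+\sqrt{kn}\ \le\ \frac{r+|\widehat m|}{\lambda^2}.
\end{align*}
Here we used $V_t\le\xi_tB_t/K$, $\sum_tB_t\le sn$ and the Cauchy--Schwarz inequality. Except with probability $1/\lambda$, the block rule therefore gains at least
\[
|l|+(1-1/\lambda)\,|\widehat m|-r/\lambda .
\]
By \eqref{eq:list} its regret is $O(r/\lambda)$.
\end{proof}

\end{document}
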